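# The Price of Nested Variable Selection in Joint Sparse Constrained Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— Joint sparse constrained canonical correlation analysis (JSCCCA) extracts $m$ canonical pairs from at most $s_1$ inputs and $s_2$ outputs, and the two budgets are tuned by increasing them. We study how much total correlation must be lost if variables, once selected, are kept. Let $\kappa$ bound the ratio of the restricted isometry constants. For fixed $m$ and large $\kappa$, the best ranking of the variables loses a worst-case factor of $\Theta((\kappa^4/\log\kappa)^{1/10})$ when only $s_1$ grows, and $\kappa^{4/5+o(1)}$ when $s_1=s_2$ grow together. Known techniques give $\kappa^{1/2}$ and $\kappa$. When the budgets vary independently in $[s_0,\Delta s_0]$, with $\Delta$ at least a fixed power of $\kappa$ and $s_0$ at least a constant times $m\log\Delta$, the loss is $\Theta(\kappa\log\Delta/\log(\kappa\log\Delta))$. The rankings are built from exact solutions of JSCCCA. The lower bounds come from explicit datasets and hold regardless of computing time.**

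***Index Terms*— Canonical correlation analysis (CCA), incremental maximization, $\ell_{2,0}$-norm joint sparsity, lower bound, restricted isometry.**

## I. Introduction

Data-driven fault detection often monitors a process through the canonical correlations between its inputs and outputs [2]. In a large plant, one must also decide which variables to monitor. The JSCCCA model of Xiu *et al.* [1] does this by bounding the numbers of nonzero rows of the two canonical matrices by budgets $s_1$ and $s_2$. Their alternating minimization algorithm (AMA) is analyzed under a scalable restricted isometry property (SRIP).

The budgets are not known in advance, and [1, Sec. V-B] suggests starting with small values and raising them. No guarantee is given for this procedure. With warm starts, it can lose an unbounded factor (Section V-A). Solving each problem afresh has another drawback, because the optimal supports at neighboring budgets can be disjoint. It is therefore natural to ask how good the procedure can be if selected variables are kept, that is, if all supports are prefixes of one ranking.

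Nested supports for sparse CCA have been computed greedily [3], [4]. Guarantees are available from two other directions. For regression, which is the case of a single output, Das and Kempe [5] showed that forward selection attains a fraction $1-e^{-1/\kappa}$ of the optimal $R^2$, where $\kappa$ is the SRIP ratio. In incremental maximization, Bernstein *et al.* [6] obtained constant ratios for accountable objectives by concatenating optimal solutions of geometrically growing sizes; see also [7]. The closest work is that of Disser and Weckbecker [8], who extended this to $\beta$-accountable objectives with a ratio of order $1/\beta$, which is optimal for that class. For one canonical pair, their result and Lemma 4 below give losses of $O(\kappa^{1/2})$ for one growing budget and $O(\kappa)$ for two equal budgets.

This article shows that neither exponent is optimal and finds the optimal ones. The contributions are threefold.

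1) For one growing budget and fixed $m$, the worst-case loss is $\Theta((\kappa^4/\log\kappa)^{1/10})$. In particular, the best ratio for nested subset selection in regression, measured by $R^2$, is $\Theta((\kappa^4/\log\kappa)^{1/5})$.
2) For two equal budgets and fixed $m$, the loss is $\kappa^{4/5+o(1)}$. The upper and lower bounds differ by a factor of order $\sqrt{\log\kappa}$.
3) For independent budgets, over a wide enough range that starts above a logarithmic threshold, we determine the loss up to absolute constants. It is unbounded even for fixed $\kappa$.

Section II collects preliminaries. Section III defines the problem and the algorithm, and Section IV proves the upper bounds. Section V gives the examples, and Section VI concludes.

## II. Notations and Preliminaries

This section fixes the notation and gives a certificate for large canonical correlations.

### A. Notations

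The inputs and outputs are the columns of $\mathbf X\in\mathbb R^{N\times p}$ and $\mathbf Y\in\mathbb R^{N\times q}$, where $\mathbf X^\top\mathbf Y\ne\mathbf 0$. For index sets $S$ and $T$, let $\mathbf P_S$ and $\mathbf Q_T$ be the orthogonal projections onto the spans of the submatrices $\mathbf X_S$ and $\mathbf Y_T$. A matrix is supported on $S$ if its other rows vanish. The $i$th largest singular value is $\sigma_i(\cdot)$, and $\|\cdot\|_*$ is the nuclear norm. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. The largest budget is $n$, and no budget exceeds the number of available variables.

### B. Preliminaries

*Definition 1:* The data have SRIP ratio at most $\kappa$ if, after rescaling $\mathbf X$,
$$\|\mathbf u\|^2\le\|\mathbf X\mathbf u\|^2\le\kappa\|\mathbf u\|^2\quad\text{whenever }\|\mathbf u\|_0\le 2n,$$
and the same holds for $\mathbf Y$.

This is the SRIP of [1] with $C_{2n}/c_{2n}\le\kappa$. It is assumed throughout, with $\kappa\ge2$. The total correlation of a pair of index sets is
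$$v(S,T)=\sum_{i=1}^m\sigma_i(\mathbf P_S\mathbf Q_T).$$
It is nondecreasing in $S$ and $T$.

*Lemma 2:* Let $\boldsymbol\Gamma$ be a nonnegative diagonal matrix of order $\mu\le m$. Suppose that $\mathbf A$ and $\mathbf B$ are supported on $S$ and $T$, and that
$$\mathbf A^\top\mathbf X^\top\mathbf Y\mathbf B=\boldsymbol\Gamma^2,\qquad\|\mathbf{XA}\|_F^2\le\alpha\operatorname{Tr}\boldsymbol\Gamma,\qquad\|\mathbf{YB}\|_F^2\le\alpha'\operatorname{Tr}\boldsymbol\Gamma.$$
Then $v(S,T)\ge\operatorname{Tr}\boldsymbol\Gamma/\sqrt{\alpha\alpha'}$.

*Proof:* We have $\boldsymbol\Gamma^2=(\mathbf{XA})^\top(\mathbf P_S\mathbf Q_T)(\mathbf{YB})$. The singular values of a product are weakly log-majorized by the products of the singular values, which implies the corresponding inequality for sums of square roots [9, Sec. 3.3]. With the Cauchy–Schwarz inequality, this gives
$$\operatorname{Tr}\boldsymbol\Gamma\le\sum_{i=1}^{\mu}\big[\sigma_i(\mathbf{XA})\sigma_i(\mathbf P_S\mathbf Q_T)\sigma_i(\mathbf{YB})\big]^{1/2}\le\big[v(S,T)\|\mathbf{XA}\|_F\|\mathbf{YB}\|_F\big]^{1/2}.$$
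Squaring proves the claim. ∎

## III. Nested JSCCCA

This section defines the price of nested selection, shows how to order one optimal support, and then combines such supports into a ranking.

### A. Model Construction

Up to sign and the factor $1/N$, the model of [1] is
$$\begin{aligned}\max_{\mathbf A,\mathbf B}\ &\operatorname{Tr}(\mathbf A^\top\mathbf X^\top\mathbf Y\mathbf B)\\ \text{s.t. }&\mathbf A^\top\mathbf X^\top\mathbf X\mathbf A=\mathbf B^\top\mathbf Y^\top\mathbf Y\mathbf B=\mathbf I_m,\quad\|\mathbf A\|_{2,0}\le s_1,\quad\|\mathbf B\|_{2,0}\le s_2.\end{aligned}\tag{1}$$
For $s_1,s_2\ge m$, its value is
$$\operatorname{OPT}(s_1,s_2)=\max_{|S|\le s_1,\ |T|\le s_2}v(S,T).$$
We use this formula for smaller budgets as well.

*Definition 3:* Given rankings of the inputs and outputs, let $S_s$ and $T_s$ be their first $s$ elements. Their ratio is the largest quotient of OPT by the attained value over one of the following schedules.

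- *Schedule 1:* The budget $s_2\in[m,n]$ is fixed, and $m\le s_1\le n$. The attained value is $\max_{|T|\le s_2}v(S_{s_1},T)$, so only the inputs are ranked.
- *Schedule 2:* Here $m\le s_1=s_2\le n$, and the attained value is $v(S_{s_1},T_{s_2})$.
- *Schedule 3:* Here $s_0\le s_1,s_2\le n$, and the attained value is $v(S_{s_1},T_{s_2})$.

The price $\mathcal R_d$ of Schedule $d$ is the supremum, over data with SRIP ratio at most $\kappa$, of the smallest ratio of any rankings. For $d=1,2$, the supremum also runs over the budget ranges.

Schedules $d=1,2$ can be treated together. Let $f$ be the attained value raised to the power $2/d$, and let $F(t)$ be the optimum of $f$ at $s_1=t$. Fix an optimal support of size $t$, called *block $t$*. For $d=2$, a block has $t$ inputs and $t$ outputs, and lists consist of input–output pairs. For $t>n$, put $F(t)=F(n)$ and let block $t$ be block $n$.

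### B. Ordering a Single Block

The first ordering controls short prefixes. It uses an averaging argument familiar from greedy removal [10].

*Lemma 4:* Block $k\le n$ has an ordering whose prefix of length $j$ satisfies
$$f\ge\frac{j\min\{j,m\}}{2\kappa km}F(k)\qquad(1\le j\le k).$$
Consequently,
$$F(t)\le2\kappa\,\frac ta\max\Big\{1,\frac ma\Big\}F(a)\qquad(1\le a\le t).\tag{2}$$

*Proof:* Let $\bar v$ be the sum of the $m$ largest singular values of $\mathbf X_S^\top\mathbf Y_T$. For $d=1$, keep the optimal $T$ of the block and replace $\mathbf Y_T$ by an orthonormal basis of its span. Then $v\le\bar v\le\kappa^{d/2}v$.

Suppose that $|S|=t$. Let $\mathbf U\boldsymbol\Gamma\mathbf V^\top$ be the singular value decomposition truncated to at most $m$ terms, and let $\mathbf u_i$ be the rows of $\mathbf U$. After deleting input $i$, the new value of $\bar v$ is at least
$$\|(\mathbf I-\mathbf u_i^\top\mathbf u_i)^{1/2}\boldsymbol\Gamma\|_*\ge\operatorname{Tr}\boldsymbol\Gamma-\frac{\mathbf u_i\boldsymbol\Gamma\mathbf u_i^\top}{1+\sqrt{1-\|\mathbf u_i\|^2}}.$$
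The numerators sum to $\operatorname{Tr}\boldsymbol\Gamma$, and the denominators sum to at least $2t-\min\{m,t\}$. Hence some deletion retains a fraction at least $1-1/(2t-\min\{m,t\})$ of $\bar v$.

For $t>m$, the square of this fraction is at least $(2t-m-2)/(2t-m)$. For $t\le m$, the fraction is $1-1/t$. Thus the squared product over $t=j+1,\dots,k$ is at least $j\min\{j,m\}/(2km)$. Delete inputs in this way, alternating with outputs if $d=2$, and reverse the order of deletion. ∎

Lemma 4 pays a factor $\kappa$ even when only one variable is missing. To avoid this, we compensate for each deletion on the remaining rows, as in optimal brain surgeon pruning [11], but with additional orthogonality constraints.

*Lemma 5:* Let $\mathbf A$ have $\mu$ columns and be supported on a set of size $k\le n$, and let $2\mu\le h\le k$. Indices can be deleted one at a time, producing matrices $\mathbf A_j$ supported on the $j$ remaining indices, such that
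$$\|\mathbf{XA}_j\|_F^2\le\Big(1+\kappa\frac{k-j}{j-h+1}\Big)\|\mathbf{XA}\|_F^2\qquad(h\le j\le k).\tag{3}$$
The columns of each update can be made orthogonal to any $h-2\mu$ vectors chosen before that step. An index whose coordinate vector is among those chosen is not deleted.

*Proof:* Let $S$ be the current set, with $|S|=j>h$, and work in $\mathbb R^S$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of the chosen vectors and of the columns of $\mathbf A_j$ and $\mathbf X_S^\top\mathbf X_S\mathbf A_j$. Since $\operatorname{Tr}\boldsymbol\Pi\ge j-h$, some row $\mathbf a_i$ of $\mathbf A_j$ has $\Pi_{ii}>0$ and
$$\|\mathbf a_i\|^2/\Pi_{ii}\le\|\mathbf A_j\|_F^2/(j-h).$$
Put $\mathbf E=-\boldsymbol\Pi\mathbf e_i\mathbf a_i/\Pi_{ii}$ and $\mathbf A_{j-1}=\mathbf A_j+\mathbf E$. Then row $i$ vanishes, and $\|\mathbf E\|_F^2=\|\mathbf a_i\|^2/\Pi_{ii}$. By orthogonality,
$$\|\mathbf A_{j-1}\|_F^2=\|\mathbf A_j\|_F^2+\|\mathbf E\|_F^2,\qquad\|\mathbf{XA}_{j-1}\|_F^2\le\|\mathbf{XA}_j\|_F^2+\kappa\|\mathbf E\|_F^2.$$
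The first relation telescopes to $\|\mathbf A_j\|_F^2\le\frac{k-h+1}{j-h+1}\|\mathbf A\|_F^2$. The second then gives (3), because $\|\mathbf A\|_F\le\|\mathbf{XA}\|_F$. ∎

*Lemma 6:* Let $24\le k\le n$, and prescribe a subblock of block $k$ of size at most $k/8$, possibly empty. With $K=48^2$, block $k$ has an ordering that starts with this subblock and whose prefix of length $j$ satisfies
$$f\ge\frac{F(k)}{K\,(1+4\kappa(k-j)/k)}\qquad(k/2\le j\le k).$$

*Proof:* Let $\boldsymbol\Gamma$ contain the leading $\mu=\min\{m,\lfloor k/24\rfloor\}$ canonical correlations of the block. Their sum is at least $1/48$ of its total correlation. Multiply the corresponding canonical matrices by $\boldsymbol\Gamma^{1/2}$, so that the hypotheses of Lemma 2 hold with $\alpha=\alpha'=1$.

Apply Lemma 5, choosing the prescribed coordinate vectors and the columns of $\mathbf X^\top\mathbf Y\mathbf B$ for the current $\mathbf B$. If $d=2$, alternate with the analogous steps on $\mathbf B$. Every step preserves $\mathbf A^\top\mathbf X^\top\mathbf Y\mathbf B$, and $h\le k/4$ suffices. The claim follows from (3) and Lemma 2. ∎

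### C. Ranking Algorithm

Set
$$\lambda=\max\Big\{1,\frac{\log\kappa}{m}\Big\},\qquad L=\lceil100(\kappa\lambda)^{1/5}\rceil,\qquad r=C_0(\kappa^4/\lambda)^{1/5}.$$
For a sufficiently large absolute constant $C_0$,
$$\begin{gathered}r\ge K(e+16\kappa/L),\qquad r^2\ge5\kappa L^2\min\{m,L\},\\ r^3\ge200\kappa^2L^2/\lambda,\qquad r^2\ge2\kappa^{4/3}L.\end{gathered}\tag{4}$$
To check the second inequality, bound the minimum by $L$ if $\lambda=1$, and by $m=(\log\kappa)/\lambda$ otherwise.

Let $\tau(a)$ be the least $t$ with $F(t)>rF(a)$, or $\infty$ if there is none. Call $a$ *safe* if $\tau(a)>La$. An *$a$-list* is a list, with repetitions allowed, that has length at most $2a$, contains block $a$, and satisfies $f\ge F(t)/r$ on every prefix of length $t\ge m$.

**Algorithm 1** Ranking for Schedules 1 and 2

**Input:** Blocks $1,\dots,n$.

**Initialize:** An $a$-list with $a\ge m/L$ safe, given by Lemma 8.

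**While** $a<n$ **do**

1: If $2a$ is safe, append block $2a$ and set $a\leftarrow2a$.

2: Otherwise, let $k$ maximize $F(t)e^{-t/(2a)}$ over $t\ge\tau(a)$. Append block $k$ in the order of Lemma 6 and set $a\leftarrow k$.

**End while**

**Output:** On each ranked side, delete repetitions and append the unused variables.

The algorithm stops doubling well before a sharp rise of $F$. Little budget has then been spent, so the next block is almost complete when it is needed.

## IV. Competitive Analysis

This section analyzes Algorithm 1 and then treats independent budgets.

### A. One Budget or Two Equal Budgets

We repeatedly use the following observation:
$$a\ge m/L\ \text{ and }\ \tau(a)\le k\le5La/2\quad\Longrightarrow\quad k\text{ is safe}.\tag{5}$$
Indeed, (2) and (4) give $F(Lk)\le5\kappa L^2\min\{m,L\}F(a)\le r^2F(a)<rF(k)$.

*Lemma 7:* Suppose that $a\ge m/L$ and $La/2\le\tau(a)\le2La$. Then Step 2 turns an $a$-list into a $k$-list with $k$ safe.

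*Proof:* Write $\tau=\tau(a)$ and $w=2a\le4\tau/L$. Since $F$ is constant beyond $n$, we have $50\le\tau\le k\le n$. Put $x=k/\tau-1$. The choice of $k$, together with (2) and $\tau\ge m/2$, gives
$$Lx/4\le(k-\tau)/w\le\log\big(F(k)/F(\tau)\big)\le\log(4\kappa)+x.$$
Hence $x\le1/4$, and $k$ is safe by (5). The new length is at most $k+w\le2k$.

New prefixes of length $t<\tau$ contain block $a$ and therefore have ratio at most $r$. For $\tau\le t\le k+w$, put $y=(t-k)/w\le1$. The prefix contains the first $t-w\ge k/2$ elements of block $k$, and $F(t)\le e^yF(k)$. By Lemma 6 and $e^y(1-y)\le1$,
$$\frac{F(t)}f\le Ke^y\Big(1+\frac{4\kappa w(1-y)}k\Big)\le K(e+16\kappa/L)\le r.\qquad∎$$

The start needs separate care, since at small budgets even one extra variable can be too costly.

*Lemma 8:* There is an $a$-list with $a\ge m/L$ safe.

*Proof:* Let $a_0=\lceil m/L\rceil\le m$. Block $a_0$ is an $a_0$-list, so assume that $\tau=\tau(a_0)\le La_0$. If $\tau\le m$, use block $m$, since $m$ is safe by (5). If $\tau>m$ and $a_0\ge2$, then $\tau>La_0/2$, and Lemma 7 applies.

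It remains to treat $a_0=1$ and $m<\tau\le L$. By (5), every integer in $[\tau,2L]$ is safe. Also, block 1 gives ratio at most $r$ at all budgets below $\tau$.

*Case 1:* If $F(2\tau)\le rF(\tau-1)$, then blocks $1,\tau-1,\tau$, in this order, form a $\tau$-list. We may therefore assume the opposite inequality. By (2) and $F(\tau)>rF(1)$, it gives
$$F(\tau-1)<4\kappa m\tau F(\tau)/r^2.\tag{6}$$

*Case 2:* If block $\tau$ in the order of Lemma 4 is a $\tau$-list, we are done. Otherwise, some $j$ with $m\le j<\tau$ satisfies
$$F(j)>\frac{rj}{2\kappa\tau}F(\tau).\tag{7}$$
Combining (4), (6), and (7) gives $j<m\lambda(\tau/L)^2/25$. As $j\ge m$, this forces $\lambda>1$, and so
$$m\le j<\frac{\log\kappa}{25}\Big(\frac\tau L\Big)^2\le\frac\tau{25}.\tag{8}$$

*Case 3:* If $F(\tau+j)\le rF(j)$, then blocks $1,j,\tau$ form a $\tau$-list. Indeed, block $j$ covers the budgets from $\tau$ to $\tau+j$, and the safety of $\tau$ covers the last one.

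*Case 4:* Otherwise, (4) and (7) give $F(\tau+j)>\kappa^{1/3}F(\tau)$. Put $\eta=\kappa^{1/(6j)}$. By (8),
$$\eta\ge\exp(4L^2/\tau^2)\ge2L/\tau.$$
Let $k$ maximize $F(t)\eta^{-t}$ over $\tau\le t\le\tau+j$. Then $25m<k\le\min\{n,2\tau\}$ and $F(k)\ge\kappa^{1/6}F(\tau)$. Order block $k$ by Lemma 6, starting with the subblock of size $m$ from Lemma 4.

For $m\le t<\tau$, Lemma 4 and (6) bound the ratio by $16\kappa^2L^2/(r^2\kappa^{1/6})$. This is at most $r$ by (4) and $\lambda\le6\kappa^{1/6}$. For $\tau\le t=k-i<k$, Lemma 6 bounds the ratio by
$$K\eta^{-i}\Big(1+\frac{4\kappa i}k\Big)\le K\Big(1+\frac{4\kappa}{\tau\eta}\Big)\le K(1+2\kappa/L)\le r.$$
Thus block $k$ is a $k$-list. ∎

*Theorem 9:* For all $m\ge1$, $\kappa\ge2$, and $d\in\{1,2\}$,
$$\mathcal R_d\lesssim\Big(\kappa^4\min\Big\{1,\frac m{\log\kappa}\Big\}\Big)^{d/10}.$$

*Proof:* We show that Algorithm 1 maintains an $a$-list with $a$ safe. In Step 1, the new length is at most $4a\le La$, so block $a$ covers every new prefix. In Step 2, we have $La<\tau(a)\le\tau(2a)\le2La$, so Lemma 7 applies.

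The final list contains block $n$, and deleting repetitions only enlarges prefixes. Thus $f\ge F(t)/r$ for all $m\le t\le n$, and $\mathcal R_d\le r^{d/2}$. ∎

### B. Independent Budgets

Let $\Delta=n/s_0\ge\kappa^{81}$, and let $M$ be the least integer with $(\kappa M)^M\ge\Delta$. Then $M\ge17$ and $M\log(\kappa M)\asymp\log\Delta$. Hence
$$M\asymp\frac{\log\Delta}{\log(\kappa\log\Delta)}.\tag{9}$$

*Theorem 10:* There is an absolute constant $C_1$ such that, if $\Delta\ge\kappa^{81}$ and $s_0\ge C_1m\log\Delta$, then $\mathcal R_3\le24\kappa M$.

*Proof:* Put $\omega=\kappa M$, and cover $[s_0,n]$ by the strips $[s_0\omega^{i-1},s_0\omega^i]$ for $1\le i\le M$. A *cell* consists of the budget pairs in a product of two strips. In each nonempty cell, choose $(k,l)$ maximizing $\operatorname{OPT}(k,l)^2/(kl)$, together with optimal supports of these sizes.

Let $\nu(s)$ be the largest power of two not exceeding $s/(6M)$. It takes at most $\ell=\lfloor\log_2\omega\rfloor+2$ values on a strip. For large $C_1$, we have $\nu(s_0)\ge2h$, where $h=(\ell+2)m$.

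In each cell, scale the $m$ canonical pairs as in Lemma 6. Order the inputs by Lemma 5, with updates orthogonal to the columns of $\mathbf X^\top\mathbf Y\mathbf B$. Then order the outputs, with updates orthogonal to the columns of $\mathbf Y^\top\mathbf X\mathbf A_j$ for the at most $\ell$ sizes $j=\min\{\nu(s_1),k\}$ that occur in the cell. Lemma 2 then applies to the prefixes of sizes $\min\{\nu(s_1),k\}$ and $\min\{\nu(s_2),l\}$, for every $(s_1,s_2)$ in the cell.

If $\nu(s_1)\ge k$, we can take $\alpha=1\le\omega k/s_1$. Otherwise, (3) allows $\alpha=2\kappa k/\nu(s_1)\le24\omega k/s_1$. The outputs satisfy the analogous bound. These prefixes therefore have
$$v^2\ge\frac{s_1s_2}{(24\omega)^2kl}\operatorname{OPT}(k,l)^2\ge\frac{\operatorname{OPT}(s_1,s_2)^2}{(24\omega)^2}.$$

It remains to fit the prefixes into rankings. At budget $s$, take the first $\min\{\nu(s),k\}$ inputs of every cell whose input strip starts at or below $s$. The resulting sets increase with $s$. The last three such strips contribute at most $3M\nu(s)\le s/2$ inputs, and the earlier ones contribute at most $2Ms/\omega^2\le s/2$. Hence there is a ranking whose first $s$ elements contain this set for every $s$. The same construction applies to the outputs. ∎

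## V. Worst-Case Examples

This section builds the lower bounds from orthogonal sums of simple groups, in the spirit of the separable instances of [6] and [7].

### A. Basic Group

A *group* of shape $(k,l)$ and strength $\rho\in(0,1]$ consists of $k$ inputs and $l$ outputs with joint Gram matrix
$$\begin{bmatrix}\boldsymbol\Sigma_k&\rho\mathbf 1\mathbf 1^\top/\sqrt{kl}\\ \rho\mathbf 1\mathbf 1^\top/\sqrt{kl}&\boldsymbol\Sigma_l\end{bmatrix},\qquad\boldsymbol\Sigma_k=\kappa\mathbf I-\frac{\kappa-1}k\mathbf 1\mathbf 1^\top.$$
This matrix is positive semidefinite, and the eigenvalues of $\boldsymbol\Sigma_k$ lie in $\{1,\kappa\}$. The all-ones vector is an eigenvector of every principal submatrix of $\boldsymbol\Sigma_k$. It follows that $i$ inputs and $j$ outputs of the group have the single canonical correlation
$$\rho\sqrt{g(i,k)\,g(j,l)},\qquad g(i,k)=\frac{i}{i+\kappa(k-i)}.\tag{10}$$
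Different groups are placed in orthogonal subspaces. The SRIP ratio is then at most $\kappa$, and $v$ lies between the maximum and the sum of the contributions (10).

This already shows that warm starts can fail. Take $m=1$ and the orthonormal version of the groups ($\kappa=1$), with one group of shape $(1,1)$ and strength $2/n$, and one of shape $(n,n)$ and strength $1$. The first group is optimal at budget $(1,1)$. Started there, every update of [1, Algorithm 1] stays in its subspace, for every penalty and budget. At budget $(n,n)$, the loss is $n/2$.

### B. Staircase Example

*1) Dataset:* Set
$$k=\lceil(\kappa\log\kappa)^{1/5}\rceil,\qquad J=\lceil2\log_2k\rceil,\qquad\epsilon=k/\kappa,\qquad n=k+J.$$
For $a=0,\dots,J$, take a *large* group of shape $(k+a,k+a)$ and strength $\rho_a=2^{a-J}$. Add a *small* group of shape $(J+1,J+1)$ and strength $\epsilon$. For fixed $m$ and large $\kappa$,
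$$m\le J+1\le\frac k2,\qquad\frac1{2k^2}\le\rho_0\le\frac1{k^2},\qquad J\asymp\epsilon k^4,\qquad\frac J\kappa\le\rho_0^2.$$
Call a group *complete* on one side if all its variables on that side are selected. On either side, (10) gives
$$g\le\begin{cases}2\epsilon&\text{for an incomplete large group},\\4j\epsilon\rho_0&\text{for a large group with }j\le J+1\text{ selected variables},\\\rho_0^2&\text{for the incomplete small group}.\end{cases}\tag{11}$$

*2) Results:* The small group punishes a ranking that starts with all of group $0$. The large groups punish any delay.

*Theorem 11:* For every $m$ and all sufficiently large $\kappa$, depending on $m$,
$$\mathcal R_1\gtrsim\Big(\frac{\kappa^4}{\log\kappa}\Big)^{1/10},\qquad\mathcal R_2\gtrsim\frac{\kappa^{4/5}}{(\log\kappa)^{7/10}}.$$
The first bound holds already with $q=s_2=m$.

*Proof:* Fix two rankings, and let $W(t)$ be the sum of the contributions (10) at budget $(t,t)$. If $t$ is the size of a group, let $\rho(t)$ be its strength, so that $\operatorname{OPT}(t,t)\ge\rho(t)$. We claim that some group size $t$ satisfies
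$$W(t)\le H\epsilon\rho(t).\tag{12}$$
Here $H=C_2$ if the two rankings are identical, and $H=C_2\sqrt J$ in general, where $C_2$ is a large absolute constant. Suppose that (12) fails at every group size.

If no large group is complete on either side at budget $k+J$, then $W(k+J)\le5\epsilon$, a contradiction. So let $k+u$ be the first budget at which some large group $a$ is complete on one side, say the inputs. At most $J$ of the first $k+J$ inputs lie outside group $a$. In particular, the small group always contributes at most $\epsilon\rho_0$.

If $u=0$, the first $k$ inputs all lie in group $0$. Then (11) gives
$$W(J+1)\le4(J+1)\epsilon\rho_0^2\lesssim\epsilon^2,$$
which is again a contradiction. Hence $u\ge1$.

Consider budget $k+u-1$, where $\rho(k+u-1)=\rho_u/2$. Group $a$ and the small group together contribute at most $3\epsilon\rho_u$. The other large groups have at most $w=u-a$ selected inputs in total. If the rankings are identical, these groups contribute at most $4w\epsilon\rho_0\le4\epsilon\rho_u$. This proves (12) for identical rankings.

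In general, let $y_b$ be the value of $g$ on the outputs of group $b$. The other large groups contribute at most
$$2w\sqrt{\epsilon\rho_0}\,\max_{b\ne a}\rho_b\sqrt{y_b},$$
and this must exceed $H\epsilon\rho_u/4$. Since $\rho_u=2^w\rho_a\ge w\rho_a$, some $b\ne a$ satisfies
$$\rho_b^2y_b\ge\frac{H^2\epsilon\rho_a^2}{64\rho_0}.\tag{13}$$
Thus $y_b>4J\epsilon\rho_0$, and group $b$ has more than $J$ selected outputs. Therefore no other large group is complete on the outputs by budget $k+J$.

Now move to the last budget $k+u'\le k+J$ at which group $b$ is incomplete on the outputs. Then $u'\ge u-1$, so (13) still holds. Also $u'\ge b-1$, so $\rho_b\le2\rho_{u'}$.

Let $j_a,j_b$ count the selected outputs of the two groups, and let $z_a,z_b\ge1$ count their missing outputs. From $j_a+j_b\le k+J$, we get $j_a\le(J+1)z_b$ and $j_b\le(J+1)z_a$. Hence $y_ay_b\le(J+1)^2/\kappa^2$. By (13), the squared contribution of group $a$ is at most
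$$\rho_a^2y_a\le\frac{64\rho_0(J+1)^2}{H^2\epsilon\kappa^2}\rho_b^2\lesssim\frac{J}{H^2}\epsilon^2\rho_b^2.$$
By (11), all other groups together contribute $O(\epsilon\sqrt{J\rho_0})$. Moreover, (13) and $y_b\le2\epsilon$ give $\rho_0\le128\rho_b^2/H^2$. Therefore
$$W(k+u')\lesssim\epsilon\rho_b\sqrt J/H\lesssim\epsilon\rho_{u'}.$$
This contradiction proves (12). Since $1/\epsilon\asymp(\kappa^4/\log\kappa)^{1/5}$, the bound on $\mathcal R_2$ follows.

For Schedule 1, keep the inputs and replace the outputs as follows. For each group $G$, let $\mathbf z_G$ be the normalized sum of its inputs, and let $\rho_G$ be its strength. Take one unit output proportional to $\sum_G\sqrt{\rho_G}\,\mathbf z_G$, and $m-1$ unit outputs orthogonal to all other variables. At budget $t$, a ranking attains $v^2=W(t)/\sum_G\rho_G$, where $W$ is computed for identical rankings. At a group size, the squared optimum is at least $\rho(t)/\sum_G\rho_G$. Thus (12) gives $\mathcal R_1\gtrsim\epsilon^{-1/2}$. ∎

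For fixed $m$, Theorems 9 and 11 determine $\mathcal R_1$ up to a constant factor. When $q=m=1$, the quantity $v^2$ is the regression $R^2$, which gives the result stated in Section I.

### C. Grid Example

*1) Dataset:* With $M$ as in (9), put $D=\lfloor(M-1)/4\rfloor\ge4$ and $\theta=\lceil\kappa D\rceil$. Then $\theta^{4D}\le(\kappa(M-1))^{M-1}<\Delta$. For $0\le i,j<D$, take a group of shape $(s_0\theta^{4i},s_0\theta^{4j})$ and strength $\theta^{i+j-2D}$.

*2) Results:* In this dataset, $D$ groups compete for each tested input budget and each tested output budget.

*Theorem 12:* If $\Delta\ge\kappa^{81}$ and $s_0\ge m$, then $\mathcal R_3\gtrsim\kappa M$.

*Proof:* Fix two rankings. At the budget pair equal to the shape of group $(i,j)$, let $x_{ij}$ and $y_{ij}$ be the selected fractions of its inputs and outputs. Then $\sum_jx_{ij}\le1$ and $\sum_iy_{ij}\le1$. Hence some group has $x_{ij}+y_{ij}\le2/D\le1/2$.

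Consider its budget pair, and measure all contributions relative to its strength. The optimum is at least $1$. By (10), the group itself contributes at most $2\sqrt{x_{ij}y_{ij}}/\kappa\le2/(\kappa D)$. Since $g$ never exceeds the selected fraction, any other group $(i',j')$ contributes at most $\theta^{-|i-i'|-|j-j'|}$. These terms sum to at most
$$\Big(1+\frac2{\theta-1}\Big)^2-1\le\frac6\theta.$$
The ratio is therefore at least $\kappa D/8$. ∎

Under the hypotheses of Theorem 10, it follows that
$$\mathcal R_3\asymp\frac{\kappa\log\Delta}{\log(\kappa\log\Delta)}.$$
Some restriction on $s_0$ is necessary. For $m=s_0=1$, take two orthonormal groups of strength $1$ and shapes $(1,n)$ and $(n,1)$. Any rankings then lose a factor of at least $\sqrt n$ at one of the budgets $(1,1)$, $(1,n)$, and $(n,1)$.

## VI. Conclusion

This article has measured how far the tuning of JSCCCA by increasing budgets can be improved when selected variables are kept. For a fixed number of canonical pairs, the optimal exponents of the SRIP ratio are $2/5$ for one growing budget and $4/5$ for two equal budgets. Under the hypotheses of Theorem 10, independent budgets cost $\Theta(\kappa\log\Delta/\log(\kappa\log\Delta))$. The constants have not been optimized, and all results concern the objective of (1), not detection rates.

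Three questions remain open. First, the bounds for equal budgets differ by a factor of order $\sqrt{\log\kappa}$. Second, Theorem 9 holds for every $m$, but Theorem 11 treats only fixed $m$. Third, the rankings use optimal supports, which are NP-hard to find [3], and we do not know what ratios can be achieved in polynomial time.

## References

[1] X. Xiu, L. Pan, Y. Yang, and W. Liu, "Efficient and fast joint sparse constrained canonical correlation analysis for fault detection," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2022.3201881.

[2] Z. Chen, K. Zhang, S. X. Ding, Y. A. W. Shardt, and Z. Hu, "Improved canonical correlation analysis-based fault detection methods for industrial processes," *J. Process Control*, vol. 41, pp. 26–34, 2016.

[3] Y. Li, S. S. Dey, and W. Xie, "On sparse canonical correlation analysis," 2024, *arXiv:2401.00308*.

[4] A. Wiesel, M. Kliger, and A. O. Hero, "A greedy approach to sparse canonical correlation analysis," 2008, *arXiv:0801.2748*.

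[5] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. Int. Conf. Mach. Learn.*, 2011.

[6] A. Bernstein, Y. Disser, M. Groß, and S. Himburg, "General bounds for incremental maximization," *Math. Program.*, vol. 191, pp. 953–979, 2022.

[7] Y. Disser, M. Klimm, K. Schewior, and D. Weckbecker, "Incremental maximization via continuization," in *Proc. Int. Colloq. Automata, Lang., Program.*, 2023.

[8] Y. Disser and D. Weckbecker, "Incremental maximization for a broad class of objectives," in *Proc. Eur. Symp. Algorithms*, 2025.

[9] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge, U.K.: Cambridge Univ. Press, 1991.

[10] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 4, pp. 1464–1499, 2013.

[11] B. Hassibi and D. G. Stork, "Second order derivatives for network pruning: Optimal brain surgeon," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 5, 1992.
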